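\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Pall}{\mathcal{P}_{\rm all}}
\newcommand{\Pline}{\mathcal{P}_{\rm line}}

\begin{document}

\title{The Decode-Forward Rate Region of Two-Way and Multi-Way Multiple Relay Channels\\ with Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decode-forward coding is studied on discrete memoryless relay networks, including the two-way multiple relay channel. Ponniah and Xie obtained an achievable region for that channel by ranking its nodes. We rank transmitter--receiver links instead, and show that rankings can be averaged inside each rate constraint by sending packets through the network at very different speeds. The resulting single-letter region holds for any number of sources and any paths. It is exactly the region that decode-forward attains with independently drawn random codebooks, over all finite schedules and all decoders, when the error probability is averaged over the codebooks. It contains the region of Ponniah and Xie. On an explicit two-way two-relay channel it is the capacity region, whereas regular decode-forward, the greedy omnidirectional bound and the noisy network coding bound fall short, even with time sharing.
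\end{abstract}

\section{Introduction}

Two terminals that exchange data through a chain of relays form a two-way multiple relay channel (TWMRC). When every node hears every other, a relay receives the two flows superimposed. What it can decode of one flow then depends on what it has already learned of the other. This paper determines how far decode-forward coding with random codebooks can go in that situation, and in general networks with several sources.

The problem descends from the two-way channel \cite{Shannon} and the relay channel \cite{CoverElGamal}. Decode-forward was extended to many relays in \cite{XieKumar}, and was developed for multiple access in \cite{Sankar} and for two-way traffic in \cite{Xie2007,PX2008,PX2016}. For general networks, Xie \cite{Greedy} gave a cut condition achieved by greedy relaying. Ponniah and Xie \cite{Flow,Hier} developed flow decomposition, which treats schemes with one route per source and fixed encoding delays.

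We consider nodes $1,\ldots,M$ connected by a memoryless channel $p(y_1,\ldots,y_M|x_1,\ldots,x_M)$ with finite alphabets. Each node $s$ in a set $\mathcal S$ has an independent message of rate $R_s$ for a nonempty set of other nodes, its destinations. An input may depend on the node's own message and its past outputs. A rate vector is \emph{achievable} if it is a limit of rate vectors at which the error probability can be made to vanish. Logarithms are binary.

A \emph{path} is a sequence $\pi=(\pi_1,\pi_2,\ldots)$ of distinct nodes that starts at a source and contains all its destinations. Let $P_i(\pi)$ be the set of nodes before $i$ on $\pi$, and let $\Pall$ be the set of all paths.

\begin{example}
In the TWMRC, $\mathcal S=\{1,M\}$ and each source is the destination of the other. The paths used in \cite{PX2016} are $\pi^{\rightarrow}=(1,\ldots,M)$ and $\pi^{\leftarrow}=(M,\ldots,1)$. We write $\Pline=\{\pi^{\rightarrow},\pi^{\leftarrow}\}$.
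\end{example}

With these two paths and independent inputs, the natural decoding constraints are
\begin{equation}\label{natural}
\begin{aligned}
R_1&\le I(X_{<i};Y_i|X_{\ge i}), &&1<i\le M,\\
R_M&\le I(X_{>i};Y_i|X_{\le i}), &&1\le i<M,\\
R_1+R_M&\le I(X_{\ne i};Y_i|X_i), &&1<i<M.
\end{aligned}
\end{equation}
They overlook a deadlock \cite{PX2008}. For $M=4$, node 2 wants to cancel $X_4$ before decoding $X_1$, so it waits for node 3. Node 3 wants to cancel $X_1$ before decoding $X_4$, so it waits for node 2. Theorem~1 of \cite{PX2016} settles such conflicts by ranking the nodes, and takes the union of the resulting regions. That paper leaves open the extension to other paths and to more sources.

Our main contribution is a region for all paths and any number of sources, together with a matching converse for random codebooks. The region rests on two changes. First, we rank links, so that different receivers may cancel signals in different orders. Second, we average over rankings inside each constraint. This is stronger than time sharing, because a node's surplus under one ranking can pay for its deficit under another. To realize the average, we give packets geometrically spaced per-hop delays and slide each ranking along this scale of delays.

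Several ingredients are borrowed. Ranking, and its implementation by rapidly growing delays, come from \cite{PX2016}. Indexing one codeword by several decoded messages comes from \cite{Xie2007,Flow}. Staggering messages to control the order of decoding is the idea behind offset encoding \cite{Sankar} and sliding-window superposition \cite{SWSC}. Our converse adapts the single-hop random-code converse of \cite{BEK} and uses the greedy argument for polymatroids \cite{Edmonds}.

We do not claim that decode-forward dominates compress-forward. We compare with noisy network coding \cite{NNC} on one channel, and make no comparison with hybrid schemes such as \cite{WuXie,HouKramer}.

Section~\ref{sec:rank} defines link rankings and Section~\ref{sec:main} states the results. Sections~\ref{sec:ach}--\ref{sec:ex} contain the proofs, and Section~\ref{sec:end} concludes.

\section{Ranking the Links}\label{sec:rank}

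An \emph{input structure} consists of finitely many \emph{signals} $v$. Each has a finite-valued random variable $U_v$ and a nonempty set $O_v$ of nodes, its \emph{owners}. The $U_v$ are independent, and $X_i$ is a fixed function of $(U_v:i\in O_v)$.

\begin{example}
A product distribution is the case of one signal per node, with $U_j=X_j$ and $O_j=\{j\}$. Several signals at one node give superposition coding. Signals with several owners give dependent inputs.
\end{example}

A \emph{link} is a pair $(v,i)$ with $i\notin O_v$. Fix $\mathcal P\subseteq\Pall$. A \emph{ranking} $q$ is an ordered list of distinct links, some of which are \emph{assigned} a path in $\mathcal P$. The rank of a link is its position in the list, starting from 1. Not every link need be listed. The ranking is \emph{valid} if the following hold whenever $(v,i)$ is assigned $\pi$:
\begin{itemize}
\item[(V1)] Node $i$ lies on $\pi$, and $O_v\subseteq P_i(\pi)$.
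\item[(V2)] If $(v,j)$ is listed, then $j$ lies on $\pi$. If also $\rank(v,j)<\rank(v,i)$, then $j\in P_i(\pi)$.
\end{itemize}

For a listed link $(v,i)$, let $L_q(v,i)$ consist of the signals owned by $i$ and the signals $v'$ for which $(v',i)$ is listed with lower rank than $(v,i)$. Define
\begin{equation}\label{cJ}
c_q(v,i):=I(U_v;Y_i|U_{L_q(v,i)}),\qquad
J_q(i,\pi):=\sum_{v:\ (v,i)\text{ is assigned }\pi}c_q(v,i).
\end{equation}
Thus node $i$ removes signals in order of rank and treats unlisted ones as noise. The information it collects for path $\pi$ is $J_q(i,\pi)$.

\begin{example}
Take the TWMRC with $M=4$ and a product distribution. List the links
\[(3,2),\ (2,3),\ (1,2),\ (1,3),\ (4,3),\ (4,2),\]
and assign to $(j,i)$ the path $\pi^{\rightarrow}$ if $j<i$ and $\pi^{\leftarrow}$ if $j>i$. This ranking is valid, with $c_q(1,2)=I(X_1;Y_2|X_2X_3)$ and $c_q(4,3)=I(X_4;Y_3|X_1X_2X_3)$.

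For both relays to cancel the far source we would need $\rank(4,2)<\rank(1,2)$ and $\rank(1,3)<\rank(4,3)$. But (V2) requires $\rank(1,2)<\rank(1,3)$ and $\rank(4,3)<\rank(4,2)$. These four inequalities are contradictory, which is the deadlock described above.
\end{example}

\section{Main Result}\label{sec:main}

Let $\mathcal R(\mathcal P)$ be the set of rate vectors of the form $R_s=\sum_{\pi\in\mathcal P:\,\pi_1=s}\rho_\pi$, where $\rho_\pi\ge0$ and some probability distribution $\mu$ on the valid rankings satisfies
\begin{equation}\label{main}
\rho_\pi\le\sum_q\mu(q)J_q(i,\pi)\qquad\text{for all $\pi\in\mathcal P$ and all $i\ne\pi_1$ on $\pi$.}
\end{equation}
For a fixed input structure this is a polytope, and it grows with $\mathcal P$.

We also need a definition of decode-forward with random codebooks. A \emph{schedule} consists of:
\begin{itemize}
\item a finite set of \emph{packets} $w$, each with a source and a size $\gamma_w>0$;
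\item \emph{slots} $a=1,\ldots,A$, with lengths $\lambda_a>0$ that sum to one;
\item for each signal $v$ and slot $a$, a set $C(v,a)$ of packets that $v$ \emph{carries}.
\end{itemize}
Its rate $R_s$ is the total size of the packets of $s$. At blocklength $n$, slot $a$ has $\lfloor n\lambda_a\rfloor$ channel uses. The packets are independent, and $w$ is uniform on $\lceil2^{n\gamma_w}\rceil$ values. For each $v$, each $a$ and each joint value of the packets in $C(v,a)$, a codeword is drawn independently with i.i.d.\ $p(u_v)$ symbols.

In the \emph{reference system}, all codewords are selected by the true packets. The schedule is \emph{reliable} if there are decoders for which, in that system, the following holds with probability tending to one as $n\to\infty$, averaged over the codebooks. Every owner of $v$ recovers $C(v,a)$ from slots $1,\ldots,a-1$, and every destination recovers the packets intended for it from slots $1,\ldots,A$. A decoder may be any function of the codebooks and of the node's own packets and outputs.

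In actual operation the nodes select codewords by their estimates. The two systems agree until the first wrong estimate, so the rates of a reliable schedule are achievable.

\begin{theorem}\label{thm:ach}
For every input structure, each point of $\mathcal R(\Pall)$ is a limit of rate vectors of reliable schedules, and is therefore achievable.
\end{theorem}

\begin{theorem}\label{thm:conv}
For every input structure, the rate vector of each reliable schedule lies in $\mathcal R(\Pall)$.
\end{theorem}

Schedules allow message splitting, several routes per source, time-varying delays, and joint, sliding-window, backward or maximum-likelihood decoding. In particular, the schemes of \cite{PX2016,Flow} are schedules when a fresh codebook is drawn for each block.

For the TWMRC with a product distribution and the paths $\Pline$, the region has a simpler form. Let $\sigma_i$ be an ordering of the nodes other than $i$, and let $\sigma_i[j]$ be the set of nodes before $j$ in it. Put
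\[
I_i^{\rightarrow}(\sigma_i):=\sum_{j<i}I(X_j;Y_i|X_i,X_{\sigma_i[j]}),\qquad
I_i^{\leftarrow}(\sigma_i):=\sum_{j>i}I(X_j;Y_i|X_i,X_{\sigma_i[j]}).
\]
Call $(\sigma_1,\ldots,\sigma_M)$ \emph{compatible} if there are no $i,j,k$ with $j<i$ and $k>i+1$ such that $k$ precedes $j$ in $\sigma_i$ while $j$ precedes $k$ in $\sigma_{i+1}$.

\begin{theorem}\label{thm:line}
Consider the TWMRC with $M\ge3$ and a fixed product distribution.
\begin{itemize}
\item[(a)] A nonnegative pair $(R_1,R_M)$ lies in $\mathcal R(\Pline)$ if and only if some random compatible tuple satisfies
\begin{equation}\label{line}
R_1\le\mathbb E\,I_i^{\rightarrow}(\sigma_i)\quad(i>1),\qquad
R_M\le\mathbb E\,I_i^{\leftarrow}(\sigma_i)\quad(i<M).
\end{equation}
\item[(b)] $\mathcal R(\Pline)$ contains the region of \cite[Theorem 1]{PX2016}.
\item[(c)] For $M=4$, $\mathcal R(\Pline)$ consists of the nonnegative pairs that satisfy \eqref{natural} and, for some $z\in[0,1]$,
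\begin{equation}\label{z}
\begin{aligned}
R_1&\le zI(X_1;Y_2|X_2X_3X_4)+(1-z)I(X_1;Y_2|X_2X_3),\\
R_4&\le zI(X_4;Y_3|X_2X_3)+(1-z)I(X_4;Y_3|X_1X_2X_3).
\end{aligned}
\end{equation}
\end{itemize}
\end{theorem}

The last result shows that the improvement is strict, even after optimizing the earlier regions over input distributions. Call a scheme \emph{regular} if it works in blocks of $T$ channel uses as follows. Source $s$ has one message $w_s(b)$ of rate $R_s$ for each block $b$. The codeword of node $i$ in block $b$ is a function of the messages $w_s(b-d_{i,s})$, where $s$ ranges over the sources that $i$ forwards. The delays are fixed, with $d_{s,s}=0$ and $d_{i,s}\ge1$ for $i\ne s$. A node must have decoded each message it forwards, with error probability vanishing as $T\to\infty$. The codebooks are arbitrary. The schemes of \cite{PX2016,Flow} are regular.

\begin{theorem}\label{thm:ex}
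Consider the TWMRC with $M=4$, binary inputs, and
\[
Y_2=(X_3,\ \xi_2,\ X_1\oplus\xi_2X_4),\qquad
Y_3=(X_2,\ \xi_3,\ X_4\oplus\xi_3X_1).
\]
Let $Y_1$ and $Y_4$ be $X_2$ and $X_3$, respectively, each erased with probability $1/4$. The fair bits $\xi_2,\xi_3$ and the two erasures are independent of one another and of the inputs.
\begin{itemize}
\item[(a)] The capacity region is $[0,3/4]^2$. It equals $\mathcal R(\Pline)$ for uniform independent inputs.
\item[(b)] Every regular scheme has $R_1+R_4\le11/8$.
\item[(c)] The point $(3/4,3/4)$ is outside the closed convex hull of the rates of regular schemes, the greedy region \cite[Theorem 3.1]{Greedy}, and the noisy network coding region \cite[Theorem 2]{NNC}.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}

Fix $\rho$ and $\mu$ satisfying \eqref{main}. Discard the rankings with $\mu(q)=0$. Discard also the paths with $\rho_\pi=0$, leaving their links listed but unassigned. This preserves validity. Let $E$ be the total number of links, and fix $\epsilon\in(0,1)$ and integers $N>E$ and $G\ge1$.

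\subsection{Codebook Generation}

There are $B:=G+M^{N+1}$ blocks. Put $T:=n/B$. Each block is divided into slots $(q,h)$, one for each ranking $q$ and each $h\in\{1,\ldots,N\}$. Slot $(q,h)$ has $\lfloor T\mu(q)/N\rfloor$ channel uses.

For each path $\pi$, each \emph{level} $k\in\{E+1,\ldots,N\}$ and each $g\in\{1,\ldots,G\}$, the source $\pi_1$ has a packet $w(\pi,k,g)$ with $\lceil2^{T(1-\epsilon)\rho_\pi/N}\rceil$ values.

Consider slot $(q,h)$ of block $b$. Suppose that $q$ assigns $\pi$ to the link $e=(v,i)$, and write $i=\pi_m$. By (V1), $m\ge2$. We \emph{load} $e$ with the packet
\begin{equation}\label{load}
w\bigl(\pi,\,k,\,b-(m-2)M^k\bigr),\qquad k:=h+\rank(e),
\end{equation}
if that packet exists. All other links are empty. In this slot, signal $v$ carries the packets loaded on its links. This defines a schedule, and the codebooks are drawn as in Section~\ref{sec:main}.

\subsection{Encoding}

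A packet of level $k$ advances one hop every $M^k$ blocks. Precisely, the \emph{deadline} of $w(\pi,k,g)$ at node $\pi_m$ is
\[
t_m:=g+(m-1)M^k\le B.
\]
The source knows the packet from the outset. For $m\ge2$, node $\pi_m$ will decode it at the end of block $t_m-1$, so that it is known at the start of block $t_m$.

The packet \eqref{load} has $t_{m-1}=b$. Hence a packet of path $\pi$ and level $k$, loaded on $(v,i)$ in block $b$, has deadline
\begin{equation}\label{deadlines}
\begin{cases}
\le b&\text{at every node of }P_i(\pi),\\
=b+M^k&\text{at node }i,\\
\le b+(M-1)M^k&\text{at every node of }\pi.
\end{cases}
\end{equation}
By (V1) and the first case, the owners of $v$ know all the packets that $v$ carries in block $b$ before that block starts. Each node looks up the codewords of its signals and forms its input symbol by symbol.

\subsection{Decoding and the Analysis of the Probability of Error}

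The next lemma shows that the cancellations in \eqref{cJ} can be carried out. An interfering packet is either known to the receiver in advance, or is so much faster that it completes its whole path in time.

\begin{lemma}\label{lem:cancel}
Suppose that $e=(v,i)$ is loaded with a packet $w$ of level $k$ in slot $(q,h)$ of block $b$. Then $w$ is loaded on no other link in that slot. Every other packet carried in the slot by $v$, or by a signal in $L_q(e)$, has a path through $i$ and a deadline at $i$ smaller than $b+M^k$.
\end{lemma}

\begin{proof}
Different links have different ranks, so within a slot their packets have different levels. This proves the first claim.

Let $w'\ne w$, of path $\pi'$ and level $k'$, be loaded on $e'=(v',i')$, where $v'\in L_q(e)\cup\{v\}$. If $i$ owns $v'$, then $i\in P_{i'}(\pi')$ by (V1), and the deadline at $i$ is at most $b$. Otherwise $(v',i)$ is listed and $\rank(v',i)\le\rank(e)$. There are two cases.

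If $\rank(v',i)<\rank(e')$, then $i\in P_{i'}(\pi')$ by (V2), and the deadline is again at most $b$.

If $\rank(e')\le\rank(v',i)$, then $\rank(e')<\rank(e)$ because $e'\ne e$. Hence $k'\le k-1$. Node $i$ lies on $\pi'$ by (V2), and by \eqref{deadlines} its deadline is at most $b+(M-1)M^{k-1}<b+M^k$.
\end{proof}

We now describe how $i=\pi_m$, $m\ge2$, decodes $w=w(\pi,k,g)$. Let $b=t_{m-1}$. Take any ranking $q$ and any link $e=(v,i)$ to which $q$ assigns $\pi$. Since $E<k\le N$, the number $h=k-\rank(e)$ lies in $\{1,\ldots,N\}$. So slot $(q,h)$ of block $b$ loads $w$ on $e$. Different pairs $(q,e)$ give different slots. Thus the packet is served under every ranking, whatever its level.

By Lemma~\ref{lem:cancel}, the packets with earlier deadlines at $i$ determine, in each of these slots, the codewords of $L_q(e)$ and the codeword of $v$ for every candidate value of $w$. Node $i$ selects the unique candidate for which these codewords are jointly typical with its output in all these slots.

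Consider this test in the reference system, using the true values of the earlier packets. The true candidate passes with probability tending to one. A false candidate selects, in each slot, a codeword of $v$ independent of all transmitted codewords and of the output. Different slots use independent codebooks. By the joint typicality lemma \cite[Sec.~2.5]{EGK}, the false candidate passes with probability at most
\[
2^{-\frac TN\left(\sum_q\mu(q)J_q(i,\pi)-\delta\right)}\le2^{-\frac TN(\rho_\pi-\delta)}
\]
for large $n$, where $\delta>0$ can be made arbitrarily small. If $\delta<\epsilon\rho_\pi$, the union bound over false candidates tends to zero.

The number of tests does not depend on $n$. A first decoding error requires one of them to fail with correct earlier packets, so the schedule is reliable. Path $\pi$ carries the rate
\[
(1-\epsilon)\rho_\pi\cdot\frac{N-E}{N}\cdot\frac{G}{G+M^{N+1}}.
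\]
Let $G\to\infty$, then $N\to\infty$, then $\epsilon\to0$. This proves Theorem~\ref{thm:ach}.

\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}

Fix a reliable schedule and work in its reference system. We first bound what each node can know after each slot. We then extract one valid ranking from each slot.

\subsection{The Decodable Packets}

For a set $Z$ of packets, put $\gamma(Z):=\sum_{w\in Z}\gamma_w$ and $V(Z,a):=\{v:C(v,a)\subseteq Z\}$. Define
\[
H_{i,t}(Z):=\sum_{a\le t}\lambda_aH(Y_i|U_{V(Z,a)}),\qquad
\Phi_{i,t}(Z):=H_{i,t}(Z)+\gamma(Z).
\]
Let $Z_i(0)$ be the set of packets with source $i$. For $t=1,\ldots,A$, let $Z_i(t)$ be a minimizer of $\Phi_{i,t}$ over the supersets of $Z_i(t-1)$, chosen to have the largest cardinality.

\begin{lemma}\label{lem:dec}
If node $i$ can recover $w$ from slots $1,\ldots,t$ with vanishing error probability, then $w\in Z_i(t)$.
\end{lemma}

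\begin{proof}
The case $t=0$ holds because $\gamma_w>0$. Let $t\ge1$ and $Z=Z_i(t)$, and suppose that $w\notin Z$. Put $Z^+=Z\cup\{w\}$. By the choice of $Z$, there is a $\delta>0$ such that
\begin{equation}\label{gap}
\Phi_{i,t}(Z')\ge\Phi_{i,t}(Z)+\delta\qquad\text{for all }Z'\supseteq Z^+.
\end{equation}
Write $\mathbf Y$ for the outputs of $i$ in slots $1,\ldots,t$, $\mathcal C$ for the codebooks, and $W_Z$ for the values of the packets in $Z$. The pair $(W_Z,\mathcal C)$ determines the transmitted codewords of $V(Z,a)$ in each slot $a$. Averaged over the codebooks, the signals in each channel use have law $\prod_vp(u_v)$. Therefore
\begin{equation}\label{upper}
H(\mathbf Y|W_Z,\mathcal C)\le nH_{i,t}(Z).
\end{equation}

We next bound $H(\mathbf Y|W_{Z^+},\mathcal C)$ from below. The probability of $\mathbf Y$ given $(W_{Z^+},\mathcal C)$ is an average of channel likelihoods. There is one term for each assignment $\omega$ of values to all packets that is correct on $Z^+$.

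Condition on the true packets, the transmitted codewords and $\mathbf Y$. Suppose that $\omega$ is correct exactly on $Z'\supseteq Z^+$. In slot $a$ it selects the transmitted codewords for $V(Z',a)$. For the other signals it selects codewords that are independent of one another and of the conditioning. The conditional mean of its likelihood is therefore
\[
\Lambda_{Z'}:=\prod_{a\le t}\ \prod_{\ell\text{ in slot }a}p\bigl(Y_i(\ell)\,\big|\,U_{V(Z',a)}(\ell)\bigr).
\]
Such assignments make up a fraction at most $2^{-n\gamma(Z'\setminus Z^+)}$ of the terms. Jensen's inequality gives
\[
H(\mathbf Y|W_{Z^+},\mathcal C)\ge-\mathbb E\log\sum_{Z'\supseteq Z^+}2^{-n\gamma(Z'\setminus Z^+)}\Lambda_{Z'}.
\]
The sum has a fixed number of terms, and $-n^{-1}\log\Lambda_{Z'}\to H_{i,t}(Z')$ in $L^1$ by the law of large numbers. With \eqref{gap}, this yields
\begin{align*}
H(\mathbf Y|W_{Z^+},\mathcal C)&\ge n\min_{Z'\supseteq Z^+}\bigl(\Phi_{i,t}(Z')-\gamma(Z^+)\bigr)-o(n)\\
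&\ge n\bigl(H_{i,t}(Z)-\gamma_w+\delta\bigr)-o(n).
\end{align*}
Subtracting this from \eqref{upper} gives $I(W_w;\mathbf Y|W_Z,\mathcal C)\le n(\gamma_w-\delta)+o(n)$. Hence $H(W_w|\mathbf Y,W_Z,\mathcal C)\ge n\delta-o(n)$. Since $Z$ contains the node's own packets, this contradicts Fano's inequality.
\end{proof}

Let $\tau_i(w)$ be the least $t$ with $w\in Z_i(t)$, or $\infty$ if there is none. Let $\pi(w)$ list the nodes with $\tau_i(w)<\infty$ in lexicographic order of $(\tau_i(w),i)$. Only the source of $w$ has $\tau_i(w)=0$, and all its destinations appear by Lemma~\ref{lem:dec}. So $\pi(w)$ is a path. The lemma also gives
\begin{equation}\label{causal}
\tau_j(w)\le a-1\qquad\text{whenever }j\in O_v\text{ and }w\in C(v,a).
\end{equation}
Let $\rho_\pi$ be the total size of the packets with $\pi(w)=\pi$. It remains to prove \eqref{main} for these rates.

\subsection{From Slots to Rankings}

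Consider vectors indexed by the pairs $(i,\pi)$ in \eqref{main}. Those dominated by a convex combination of the $J_q$ form a closed, convex, downward closed set. By the separating hyperplane theorem, it suffices to find, for any weights $\alpha(i,\pi)\ge0$, a valid ranking $q$ with
\begin{equation}\label{dual}
\sum_{i,\pi}\alpha(i,\pi)\rho_\pi\le\sum_{i,\pi}\alpha(i,\pi)J_q(i,\pi).
\end{equation}

Fix the weights. For each slot $a$ and link $(v,i)$, put
\[
t_a(v,i):=\max_{w\in C(v,a)}\tau_i(w),
\]
with value 0 if $C(v,a)$ is empty. Define a ranking $q_a$ as follows.
\begin{itemize}
\item The listed links are those with $t_a(v,i)<\infty$.
\item Suppose that $a\le t_a(v,i)<\infty$. Among the packets $w\in C(v,a)$ with $\tau_i(w)=t_a(v,i)$, choose one that maximizes $\alpha(i,\pi(w))$. Assign $\pi(w)$ to the link, and call the maximum $\beta_a(v,i)$. The other listed links are unassigned and have $\beta_a(v,i)=0$.
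\item The list is in increasing lexicographic order of $(t_a(v,i),\,i,\,\beta_a(v,i))$, with remaining ties broken arbitrarily.
\end{itemize}

This ranking is valid. Indeed, let $w$ be the packet chosen for $(v,i)$. Since $a\le\tau_i(w)<\infty$, (V1) follows from \eqref{causal}. If $(v,j)$ is listed, then $\tau_j(w)\le t_a(v,j)<\infty$, so $j$ lies on $\pi(w)$. If $(v,j)$ also has lower rank than $(v,i)$, then $j\ne i$ and, lexicographically,
\[
(\tau_j(w),j)\le(t_a(v,j),j)<(t_a(v,i),i)=(\tau_i(w),i).
\]
This proves (V2).

Now fix a node $i$, a time $t\in\{1,\ldots,A\}$ and a threshold $\theta\ge0$. Put
\[
Z=Z_i(t),\qquad D=\{w:\tau_i(w)=t,\ \alpha(i,\pi(w))>\theta\}.
\]
Since $Z\setminus D\supseteq Z_i(t-1)$, the minimality of $\Phi_{i,t}(Z)$ gives
\[
\gamma(D)\le H_{i,t}(Z\setminus D)-H_{i,t}(Z).
\]
Let $a\le t$. By \eqref{causal}, the signals owned by $i$ belong to both $V(Z,a)$ and $V(Z\setminus D,a)$. The other signals in $V(Z,a)$ are those with $t_a(v,i)\le t$. Their links form an initial segment, in rank order, of the listed links into $i$. Passing to $Z\setminus D$ removes exactly the signals with $t_a(v,i)=t$ and $\beta_a(v,i)>\theta$, and these come last in that segment. The chain rule therefore gives
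\[
\gamma(D)\le\sum_{a\le t}\lambda_a\sum_{v:\ t_a(v,i)=t,\ \beta_a(v,i)>\theta}c_{q_a}(v,i).
\]
Integrating over $\theta\in[0,\infty)$ and summing over $i$ and $t$, we obtain
\[
\sum_{i,\pi}\alpha(i,\pi)\rho_\pi\le\sum_a\lambda_a\sum_{i,\pi}\alpha(i,\pi)J_{q_a}(i,\pi).
\]
The $\lambda_a$ sum to one, so some $q_a$ satisfies \eqref{dual}. This proves Theorem~\ref{thm:conv}.

\section{Proof of Theorem \ref{thm:line}}\label{sec:line}

Because the inputs are independent,
\begin{equation}\label{mono}
I(X_j;Y_i|X_K)\le I(X_j;Y_i|X_{K'})\qquad\text{if }K\subseteq K'\text{ and }j\notin K'.
\end{equation}

\subsection{Compatible Orders}

For (a), we first turn a compatible tuple into a ranking. Form a directed graph on the links, with arcs
\begin{itemize}
\item $(j,i)\to(k,i)$ whenever $j$ precedes $k$ in $\sigma_i$;
\item $(j,i)\to(j,i+1)$ for $j<i<M$;
\item $(k,i+1)\to(k,i)$ for $i\ge1$ and $k>i+1$.
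\end{itemize}
Suppose that there is a cycle, and take a shortest one. It involves more than one receiver. Let $i+1$ be the largest. The cycle reaches this receiver by an arc $(j,i)\to(j,i+1)$ with $j<i$, and next leaves it by an arc $(k,i+1)\to(k,i)$ with $k>i+1$. So $j$ precedes $k$ in $\sigma_{i+1}$, and hence in $\sigma_i$ by compatibility. The arc $(j,i)\to(k,i)$ then shortens the cycle, a contradiction.

List all links in a topological order of this graph. Assign to $(j,i)$ the path $\pi^{\rightarrow}$ if $j<i$ and $\pi^{\leftarrow}$ if $j>i$. Then (V1) is clear, and the last two kinds of arcs ensure (V2). This ranking has $J_q(i,\pi^{\rightarrow})=I_i^{\rightarrow}(\sigma_i)$ and $J_q(i,\pi^{\leftarrow})=I_i^{\leftarrow}(\sigma_i)$.

Conversely, let $q$ be valid for $\Pline$. Append its unlisted links, unassigned, to the end of the list. Both paths contain every node, so this changes neither validity nor $J_q$. Put
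\[
t(j,i):=\begin{cases}\min_{i'\ge i}\rank(j,i')&\text{if }j<i,\\ \min_{i'\le i}\rank(j,i')&\text{if }j>i,\end{cases}
\]
and let $\sigma_i$ order the nodes $j$ by the distinct numbers $t(j,i)$. For $j<i$ and $k>i+1$ we have $t(j,i)\le t(j,i+1)$ and $t(k,i+1)\le t(k,i)$. Hence the tuple is compatible.

Every link has $t\le\rank$, and assigned links have $t=\rank$ by (V1) and (V2). So the conditioning set of an assigned link can only grow. By \eqref{mono}, $J_q(i,\pi^{\rightarrow})\le I_i^{\rightarrow}(\sigma_i)$ and $J_q(i,\pi^{\leftarrow})\le I_i^{\leftarrow}(\sigma_i)$. Averaging the two constructions proves (a).

\subsection{Node Rankings}

For (b), we recall the region of \cite{PX2016}. It is a union over permutations $(r_1,\ldots,r_M)$ of $1,\ldots,M$ that decrease to their minimum and then increase. The end nodes impose their constraints from \eqref{natural}, with strict inequality. For a relay $i$, let
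\[
B_i=\{j:r_j\le\max(r_{i-1},r_{i+1})\}.
\]
This set contains $i$. Let $B_i^-$ and $B_i^+$ be its parts below and above $i$. For $j\notin B_i$, put $\iota_j=I(X_j;Y_i|X_{\{k:r_k<r_j\}})$. Relay $i$ imposes
\begin{align*}
R_1&<I(X_{B_i^-};Y_i|X_i,X_{B_i^+})+\textstyle\sum_{j\notin B_i,\,j<i}\iota_j,\\
R_M&<I(X_{B_i^+};Y_i|X_i,X_{B_i^-})+\textstyle\sum_{j\notin B_i,\,j>i}\iota_j,\\
R_1+R_M&<I(X_{B_i^-},X_{B_i^+};Y_i|X_i)+\textstyle\sum_{j\notin B_i}\iota_j.
\end{align*}
The two dominant corners of this pentagon are the values of $(I_i^{\rightarrow},I_i^{\leftarrow})$ for two orders. One begins with $B_i^+$ and then $B_i^-$, and the other begins with $B_i^-$ and then $B_i^+$. Both end with the nodes outside $B_i$ in increasing order of $r_j$. A suitable random choice between them satisfies \eqref{line} at $i$. At the end nodes any order satisfies \eqref{line}, by the chain rule.

It remains to check that all these choices are compatible. Let $j<i$ and $k>i+1$. If $r_j<r_k$, the shape of the permutation gives $r_l<r_k$ for $j\le l<k$. Thus $k\notin B_i$, and $j$ precedes $k$ in both orders at node $i$. If $r_k<r_j$, then symmetrically $k$ precedes $j$ in both orders at node $i+1$. In neither case is compatibility violated. This proves (b).

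\subsection{Two Relays}

For (c), let $M=4$. Compatibility now says only that if 4 precedes 1 in $\sigma_2$, it also does so in $\sigma_3$.

Suppose that \eqref{line} holds. The chain rule and \eqref{mono} give \eqref{natural}. Let $z$ be the probability that 4 precedes 1 in $\sigma_2$. Then 4 precedes 1 in $\sigma_3$ with probability at least $z$, and \eqref{mono} gives \eqref{z}.

Conversely, assume \eqref{natural} and \eqref{z}. Start with
\[
(\sigma_2,\sigma_3)=\begin{cases}((3,4,1),\,(2,4,1))&\text{with probability }z,\\ ((3,1,4),\,(2,1,4))&\text{with probability }1-z.\end{cases}
\]
Independently, replace $\sigma_2$ by $(1,3,4)$ with probability $u$, and $\sigma_3$ by $(4,2,1)$ with probability $u'$. These replacements preserve compatibility.

At node 2, the inequality $R_1\le\mathbb E\,I_2^{\rightarrow}$ holds at $u=0$ by \eqref{z}, and $R_4\le\mathbb E\,I_2^{\leftarrow}$ holds at $u=1$ by \eqref{natural}. For every $u$ at least one of them holds, since the right sides sum to $I(X_{\ne2};Y_2|X_2)\ge R_1+R_4$. Two nonempty closed sets that cover $[0,1]$ must meet, so both inequalities hold for some $u$. The same argument gives $u'$, and the end nodes may use any order. This proves (c).

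\section{Proof of Theorem \ref{thm:ex}}\label{sec:ex}

\subsection{The Capacity Region}

Each destination hears only an erasure channel of capacity $3/4$, so the cut-set bound gives $R_1,R_4\le3/4$. For uniform independent inputs,
\begin{align*}
I(X_1;Y_2|X_2X_3X_4)&=1,& I(X_1;Y_2|X_2X_3)&=\tfrac12,\\
I(X_3X_4;Y_2|X_1X_2)&=\tfrac32,& I(X_1X_3X_4;Y_2|X_2)&=2.
\end{align*}
Node 3 is symmetric, and the bounds in \eqref{natural} at the end nodes equal $3/4$. So $(3/4,3/4)$ satisfies \eqref{natural} and \eqref{z} with $z=1/2$. Theorems~\ref{thm:ach} and \ref{thm:line} give (a).

\subsection{Regular Schemes}

As before, we may let the true messages select the codewords. Each message reaches its destination through a single block of an erasure channel, so $R_1,R_4\le3/4$. We may assume that both rates are positive. Then node 3 forwards source 1 and node 2 forwards source 4.

Fix a block $b$, and reveal to all nodes the collection $\Omega$ of all messages other than $w_1(b)$ and $w_4(b)$. Use boldface for the sequences of block $b$. Given $\Omega$, the codewords $\mathbf X_1$ and $\mathbf X_4$ are independent. Until another node forwards $w_4(b)$, that message affects the channel only through $\mathbf X_4$. Fano's inequality at the first such node gives
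\begin{equation}\label{ent}
H(\mathbf X_4|\Omega)\ge TR_4-o(T).
\end{equation}

Let $d$ be the smallest delay used by either relay. The end nodes hear only the relays, so before block $b+d$ neither learns anything about the other's message of block $b$. Hence, before block $b+d$, the only codewords that depend on the two messages are $\mathbf X_1$ and $\mathbf X_4$. Some relay must therefore decode one of these messages from $\Omega$ and its output in block $b$. By symmetry, let it be node 2.

If it decodes $w_4(b)$, then $TR_4-o(T)\le I(\mathbf X_4;\mathbf Y_2|\mathbf X_1,\Omega)\le T/2$, and so $R_1+R_4\le5/4$.

Suppose instead that it decodes $w_1(b)$. Let $K$ be the random set of positions at which $\xi_2=1$. Then
\begin{align*}
TR_1-o(T)&\le I(\mathbf X_1;\mathbf Y_2|\Omega)\le T-H(\mathbf X_{4,K}|K,\Omega)\\
&\le T-\tfrac12\sum_{\ell=1}^TH(X_{4,\ell}|X_{4,1},\ldots,X_{4,\ell-1},\Omega)
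=T-\tfrac12H(\mathbf X_4|\Omega).
\end{align*}
With \eqref{ent}, this gives $R_1+R_4/2\le1$. Since $R_4\le3/4$, we get $R_1+R_4\le11/8$. This proves (b).

\subsection{Greedy Relaying and Noisy Network Coding}

The greedy region \cite{Greedy} requires, for every nonempty proper set $K$ of nodes, some $i\in K$ with $\sum_{s\notin K}R_s<I(X_{K^c};Y_i|X_K)$. Taking $K=\{2,3\}$ gives $R_1+R_4\le1$.

In noisy network coding \cite{NNC}, the inputs are independent given a time-sharing variable $Q$, and each $\hat Y_k$ is generated from $(X_k,Y_k,Q)$ alone. Write $X=(X_1,\ldots,X_4)$. For every set $K$ of nodes and every $j\notin K$ that is a destination of a source in $K$, the region requires
\[
\sum_{s\in K}R_s<I(X_K;\hat Y_{K^c},Y_j|X_{K^c},Q)-I(Y_K;\hat Y_K|X,\hat Y_{K^c},Y_j,Q).
\]
The noises of our channel are independent. Hence the sets $\{1,2,3\}$, $\{1\}$ and $\{4\}$ give
\begin{align}
\eta&:=I(\xi_2;\hat Y_2|X,Q)+I(\xi_3;\hat Y_3|X,Q)\le\tfrac34-R_1,\label{eta}\\
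R_1+R_4&\le I(X_1;\hat Y_2\hat Y_3|X_2X_3X_4Q)+I(X_4;\hat Y_2\hat Y_3|X_1X_2X_3Q).\label{sum}
\end{align}
Condition on a value of $(Q,X_2,X_3)$. Let $\eta'$ be the conditional value of $\eta$, and $\Sigma$ that of the right side of \eqref{sum}.

If $X_1$ or $X_4$ takes some value with probability less than $1/32$, its entropy is less than $1/4$. In that case $\Sigma\le5/4$.

Otherwise every pair $(x_1,x_4)$ has probability at least $2^{-10}$. Let $\kappa(\xi,y)$ be the law of $\hat Y_2$ when the last two components of $Y_2$ are $(\xi,y)$. By Pinsker's inequality, $\kappa(0,x_1)$ and $\kappa(1,x_1\oplus x_4)$ are within $C\sqrt{\eta'}$ in total variation for all $x_1,x_4$, where $C$ is an absolute constant. So all four laws are within $2C\sqrt{\eta'}$ of one another, and the same holds at node 3. The conditional laws of $(\hat Y_2,\hat Y_3)$ for any two values of $(x_1,x_4)$ are then within $4C\sqrt{\eta'}$.

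A binary-input channel whose two output laws are at distance $\delta$ is a degraded version of an erasure channel of capacity $\delta$. Therefore $\Sigma\le8C\sqrt{\eta'}$ in this second case.

In both cases $\Sigma\le5/4+8C\sqrt{\eta'}$. Averaging, and using concavity and \eqref{eta}, we obtain
\[
R_1+R_4\le\tfrac54+8C\sqrt{\tfrac34-R_1}.
\]

Thus $(3/4,3/4)$ lies in the closure of none of the three regions. These closures are compact subsets of $[0,3/4]^2$, and $(3/4,3/4)$ is an extreme point of that square. So it is not in their closed convex hull either. This proves (c).

\section{Concluding Remarks}\label{sec:end}

For discrete memoryless networks, the single family of constraints \eqref{main} describes what decode-forward achieves with independent random codebooks. It extends the ranking theorem of \cite{PX2016} to all paths and any number of sources, and it improves that theorem strictly even for two relays on the original paths. The proof also shows that successive decoding of single packets suffices to attain the whole region.

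Theorem~\ref{thm:conv} is not a converse for capacity. It does not cover structured codebooks, or relays that forward anything other than decoded packets. Our scheme is also slow: to lose only a fraction $\epsilon$ of the rate, it uses a number of blocks exponential in $1/\epsilon$. We do not know whether such delays are necessary, or whether membership in $\mathcal R(\Pall)$ can be tested without enumerating the rankings.

\end{document}
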